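# Tightening the Anthropic Information Bounds: A Sharp Jackknife Correction and the Range of Safe Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) must often be estimated from a small number $K$ of i.i.d. stimuli whose response distributions are well measured. Gastpar, Gill, Huth, and Theunissen showed that the plug-in estimate (anthropic parameter $\alpha=0$) and the full anthropic correction ($\alpha=1$) then bracket the MI in expectation. We tighten both sides of this bracket for finite alphabets and exactly known response distributions. A nonnegative jackknife term can be subtracted from the upper estimate, and its largest admissible coefficient is exactly $1/\ln(K/(K-1))$. For a fixed channel with positive transition probabilities, this reduces the bias from order $1/K$ to order $1/K^2$. The anthropic estimate is a lower bound in expectation for all $K\ge2$ and all distributions if and only if $\alpha\le1-2/e$, and the same threshold applies when an arbitrary positive score replaces the likelihood. For the likelihood and each fixed $K\ge3$, the threshold is located to within $1/40$.

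### Index Terms

Anthropic correction; bias; InfoNCE; information estimation; jackknife

## I. Introduction

The MI between a stimulus and a neural response measures discrimination without reference to a particular decoder. In many experiments, each stimulus can be repeated often, but only $K$ different stimuli can be presented. The plug-in estimate then cannot exceed $\ln K$. For this situation, Gastpar *et al.* [1] introduced estimates $\hat I_\alpha^{(K)}$ that discount each stimulus's own contribution to the estimated response marginal. Their main theorem is

$$\mathbb E[\hat I_0^{(K)}]\le I(X;Y)\le\mathbb E[\hat I_1^{(K)}].\tag{1}$$

They left open how to choose $\alpha$, or a mixture of the two extreme estimates, without knowing the distribution.

The two sides of (1) reappeared in machine learning as the InfoNCE and leave-one-out bounds [2], [3]. The later CLUB upper bound [4] equals the right side of (1) at $K=2$. Tighter bounds are available given an auxiliary model of the marginal or access to the joint density [3], [5], neither of which is assumed here. Jackknife corrections reduce the bias of related Monte Carlo bounds, but come with no guarantee on its sign [6], [7].

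Intermediate values of $\alpha$ have been studied under the name $\alpha$-CPC, with conflicting conclusions. Song and Ermon [8] showed that the lower bound fails for $K=3$ and $\alpha=1/2$ (in our notation), and turned to a different, multi-label objective. Lee and Shin [9] asserted that it holds for all weights. Ryu *et al.* [10] found a flaw in that argument and stated that the objective is not a lower bound when $\alpha>0$.

This paper improves both inequalities in (1) using the same data. Theorem 1 determines exactly how much jackknife correction the upper bound tolerates. Theorems 2 and 3 show that the lower bound survives on a nontrivial interval of $\alpha$, and find the largest interval that works for every $K$. Theorem 4 gives a bracket of width $O(K^{-2})$ for positive channels, on which (1) has width of order $K^{-1}$ unless $X$ and $Y$ are independent.

Section II states these results, and Section III applies the lower bound to finitely many trials. The proofs are in the appendices. They use the integral representation of the logarithm (see [11]) and the classical idea of bounding Laplace transforms by those of two-point laws [12].

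### A. Notation

Information is in nats. The variables $X$ and $Y$ have finite alphabets, from which symbols of probability zero are removed. "All distributions" includes all finite alphabet sizes. We fix $K\ge2$ and put $m=K-1$. The stimuli $x_1,\dots,x_K$ are i.i.d. from $p(x)$. Except in Section III, the distributions $p_k=p(\cdot|x_k)$ are known exactly, as in (1). We write

$$\bar p=\frac1K\sum_kp_k,\qquad p_{-k}=\frac1m\sum_{j\ne k}p_j.$$

The bias of an estimate is its mean minus $I(X;Y)$. Euler's constant is $\gamma$.

## II. Corrected Information Estimates

### Definition 1 ([1])

For $0\le\alpha\le1$, the anthropic estimate is

$$\hat I_\alpha^{(K)}=\frac1K\sum_k\mathbb D\big(p_k\,\|\,(1-\alpha)\bar p+\alpha p_{-k}\big).$$

Equivalently, with $z_k(y)=\sum_{j\ne k}p_j(y)/p_k(y)$ and omitting terms with $p_k(y)=0$,

$$\hat I_\alpha^{(K)}=\frac1K\sum_{k,y}p_k(y)\ln\frac{m+b}{z_k(y)+b},\qquad b=\frac{m(1-\alpha)}{m+\alpha},\quad\alpha=\frac{m(1-b)}{m+b}.\tag{2}$$

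### Definition 2

The jackknifed anthropic estimate is $\hat I_J^{(K)}=\hat I_1^{(K)}-c_K\hat J$, where

$$\hat J=\frac1K\sum_k\mathbb D(p_{-k}\|\bar p),\qquad c_K=\frac1{\ln(K/(K-1))}.$$

The statistic $\hat J$ is the average decrease of the plug-in estimate when one stimulus is deleted.

### A. Basic Properties

**Lemma 1.**

1. We have $0\le c_K\hat J\le1$, and $\hat J=0$ only if all $p_k$ coincide.
2. For $0\le b\le b'$ and $z\ge0$,
$$\ln\frac{m+b'}{z+b'}\le\frac{m+b}{m+b'}\ln\frac{m+b}{z+b}.$$

Part 1) follows from $\bar p\ge(m/K)p_{-k}$ and the positivity of divergence. Part 2), a pointwise form of [1, Lemma 1], follows from concavity of the logarithm, because $\frac{z+b'}{m+b'}=\theta\frac{z+b}{m+b}+1-\theta$ with $\theta=\frac{m+b}{m+b'}$.

### B. Bias Properties for Fixed K

We begin with the upper bound. Its extremal examples have $X$ uniform on $M$ symbols and

$$p(y|x)=\delta\,1\{y=x\}+(1-\delta)/M,\qquad0<\delta<1.\tag{3}$$

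For large $M$, the MI of this channel far exceeds $\ln K$, which is the situation that motivated [1].

**Theorem 1.** Let $K\ge2$.

1. The inequality
$$I(X;Y)\le\mathbb E[\hat I_1^{(K)}-c\hat J]$$
holds for all distributions if and only if $c\le c_K$.
2. Let $h\ge0$ be continuous, symmetric, and homogeneous of degree one on $[0,\infty)^K$. Suppose that $\hat I_1^{(K)}-\sum_yh(p_1(y),\dots,p_K(y))$ has nonnegative bias for all distributions. Then its bias on (3) converges, as $M\to\infty$, to a limit of at least $-\ln(1-\delta)-\delta$. The estimate $\hat I_J^{(K)}$ attains this value for every $\delta$.
3. For any $\alpha<1$, $0<\beta\le1$, and real $c$, the estimate $\beta\hat I_\alpha^{(K)}+(1-\beta)\hat I_1^{(K)}-c\hat J$ has negative bias for some distribution.

The proof is in Appendix I.

**Remark 1.** On (3), the bias of $\hat I_1^{(K)}$ tends to $-\ln(1-\delta)$. The correction thus turns a bias linear in $\delta$ into a quadratic one, even for $K=2$. By part 3), no other member of the two families proposed in [1] is a universal upper bound. Like $\hat I_1^{(K)}$, the new estimate has finite mean exactly when all $p(y|x)$ are positive.

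We turn to the lower bound. Call $\alpha$ *safe* for $K$ if $\mathbb E[\hat I_\alpha^{(K)}]\le I(X;Y)$ for all distributions. By (1), Lemma 1, and continuity, the safe values form an interval $[0,\alpha_K^*]$. Define

$$\bar\alpha_K=(K-1)\big[K(1-e^{-1/(K-1)})-1\big].$$

**Theorem 2.**

1. We have $\alpha_2^*=1-2/e$. A value $\alpha$ is safe for every $K\ge2$ if and only if $\alpha\le1-2/e$.
2. For every $K\ge2$, $\;\bar\alpha_K-1/40\le\alpha_K^*\le\bar\alpha_K<1/2$.
3. We have $0.475\le\liminf_K\alpha_K^*\le\limsup_K\alpha_K^*\le0.491$.

The proof is in Appendix II.

### C. Bias Properties for Arbitrary Scores

For a positive function $g(x,y)$, define $\hat I_\alpha^{(K)}[g]$ by (2) with $z_k(y)=\sum_{j\ne k}g(x_j,y)/g(x_k,y)$. Its mean is the $\alpha$-CPC objective with critic $g$.

**Theorem 3.** The inequality $\mathbb E[\hat I_\alpha^{(K)}[g]]\le I(X;Y)$ holds for all $K\ge2$, all distributions, and all positive $g$ if and only if $\alpha\le1-2/e$. It also holds for all distributions and all positive $g$ in each of the following cases:

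1. $K\ge3$ and $b\ge5/8$;
2. $\alpha<1-e^{-\gamma}$ is fixed and $K$ is sufficiently large.

The proof is in Appendix III.

### D. Convergence Properties as K → ∞

Let $\mathcal H(z)=\sum_{i\ge1}\frac z{i(i+z)}$, which interpolates the harmonic numbers. The proof of Theorem 3 passes through the estimate

$$\hat I_{\mathcal H}^{(K)}=\frac1K\sum_{k,y}p_k(y)\big[\mathcal H(m)-\mathcal H(z_k(y))\big],$$

with $z_k$ as in Definition 1. Replacing logarithms by harmonic numbers is a familiar device in entropy estimation [13].

**Theorem 4.** For all distributions, $\mathbb E[\hat I_{\mathcal H}^{(K)}]\le I(X;Y)\le\mathbb E[\hat I_J^{(K)}]$. Now fix a distribution with all $p(y|x)>0$, and let $v_y=\operatorname{Var}(p(y|X)/p(y))$. As $K\to\infty$, uniformly in $\alpha$,

$$\mathbb E[\hat I_\alpha^{(K)}]-I(X;Y)=\frac{\alpha-1/2}K\sum_yp(y)v_y+O(K^{-2}),\tag{4}$$

$$\mathbb E[\hat I_J^{(K)}]-I(X;Y)=\frac1{4K^2}\sum_yp(y)v_y(1+v_y)+O(K^{-3}),\tag{5}$$

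and the bias of $\hat I_{\mathcal H}^{(K)}$ is $O(K^{-2})$.

The proof is in Appendix IV.

**Remark 2.** The choice $\alpha=1/2$ cancels the leading bias, but it is never safe. The choice $b=0.525$, which Appendix II shows to be safe for $K\ge13$, divides the leading bias of the plug-in estimate by twenty.

### E. Numerical Illustration

Appendix II gives the following bounds on $\alpha_K^*$, rounded outward.

| $K$ | 2 | 3 | 4 | 6 | 20 |
|---|---|---|---|---|---|
| Lower | 0.264 | 0.352 | 0.389 | 0.422 | 0.462 |
| Upper | 0.265 | 0.361 | 0.402 | 0.439 | 0.483 |

A binary symmetric channel with uniform input and crossover probability $0.1$ has MI $0.368$. For $K=4$, the bracket (1) is $[0.281,0.523]$. Using $b=0.54$ below and $\hat I_J^{(4)}$ above gives $[0.356,0.413]$.

## III. Application: Finitely Many Trials

With finitely many trials per stimulus, the plug-in estimate can have positive bias [1, Remark 6]. Theorem 3 and sample splitting give a lower bound for any number $n\ge2$ of conditionally i.i.d. trials.

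Divide the trials of each stimulus into two nonempty groups of fixed sizes. Let $g_k(y)$ be one plus the count of $y$ in the first group, and let $\hat p_k$ be the empirical distribution of the second. For $\alpha$ in any of the ranges of Theorem 3,

$$\mathbb E\Big[\frac1K\sum_{k,y}\hat p_k(y)\ln\frac{(m+b)g_k(y)}{b\,g_k(y)+\sum_{j\ne k}g_j(y)}\Big]\le I(X;Y).$$

To see this, treat a stimulus together with its first group as an enlarged stimulus $X'$. A fresh response $Y$ satisfies $I(X';Y)=I(X;Y)$. Given the enlarged stimuli, $\hat p_k$ has mean $p_k$. The claim is therefore Theorem 3 applied to $(X',Y)$.

## IV. Concluding Remarks

Both sides of the anthropic bracket can be tightened without losing the sign of the bias. The jackknife coefficient is exact for every $K$. The threshold for $\alpha$ is exact for $K=2$ and for choices independent of $K$. For a fixed $K\ge3$, we have only confined it to an interval of length at most $1/40$. As in [1], the bounds concern expectations and are not confidence intervals.

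## Appendix I: Proof of Theorem 1

Fix $y$. Let $R,R_1,R_2,\dots$ be i.i.d. copies of $p(y|X)/p(y)$, which has mean one. Put $S_k=R_1+\dots+R_k$ and $\phi(t)=\mathbb Ee^{-tR}$. By (2),

$$I(X;Y)-\mathbb E[\hat I_\alpha^{(K)}]=\sum_yp(y)F,\qquad F=\mathbb E\Big[R\ln\frac{bR+S_m}{m+b}\Big].\tag{6}$$

Here and below, the dependence on $y$ is suppressed. We will use

$$\ln(z/a)=\int_0^\infty(e^{-at}-e^{-zt})\frac{dt}t,\qquad a,z>0.\tag{7}$$

Let $A=-\mathbb E\ln(S_m/m)\ge0$ and $B_k=\mathbb E[(S_k/k)\ln(S_k/k)]$. By (6), the bias of $\hat I_1^{(K)}$ is $\sum_yp(y)A$. Since $\bar p$ is the average of the $p_{-k}$, we have $\mathbb E\hat J=\sum_yp(y)(B_m-B_{m+1})$. Sufficiency in part 1) thus follows from

$$B_m-B_{m+1}\le A\ln\frac{m+1}m.\tag{8}$$

If $\mathbb P(R=0)>0$, then $A=\infty$ and (8) is trivial. Otherwise, $\Lambda=-\ln\phi$ is an increasing concave bijection of $[0,\infty)$, with $\Lambda'(0)=1$ and $t\min R\le\Lambda(t)\le t$. Its inverse $\tau$ is convex, so

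$$w(\lambda)=\ln(\tau(\lambda)/\lambda)$$

is nonnegative, bounded, and nondecreasing.

Let $\xi$ be an independent standard exponential variable. Since $\mathbb P(\xi/S_m>t)=e^{-m\Lambda(t)}$, the variables $\xi/S_m$ and $\tau(\xi/m)$ have the same law. Taking expected logarithms gives

$$A=\mathbb E\,w(\xi/m).\tag{9}$$

By symmetry, $B_k=\mathbb E[R_1\ln(S_k/k)]$. Hence (7) gives

$$B_k=\int_0^\infty\big(e^{-kt}-\Lambda'(t)e^{-k\Lambda(t)}\big)\frac{dt}t=\int_0^\infty e^{-k\lambda}\big(1-e^{-w(\lambda)}\big)\frac{d\lambda}\lambda.$$

For the second equality, cut the integral at $t=\epsilon$ and substitute $\lambda=\Lambda(t)$ in its second term. The mismatch of the lower limits vanishes because $\Lambda(\epsilon)/\epsilon\to1$. It follows that

$$B_m-B_{m+1}=\int_m^{m+1}\mathbb E\big[1-e^{-w(\xi/k)}\big]\frac{dk}k.\tag{10}$$

Now $1-e^{-w(\xi/k)}\le w(\xi/k)\le w(\xi/m)$, so (9) and (10) prove (8).

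For part 2), consider (3), where $R=1-\delta+\delta M\,1\{X=y\}$. As $M\to\infty$, we have $A\to-\ln(1-\delta)$. The mean of the correction is $\mathbb Eh(R_1,\dots,R_K)$. Exactly one stimulus equals $y$ with probability $K/M+O(M^{-2})$. Two or more do so with probability $O(M^{-2})$, and $h(R_1,\dots,R_K)=O(M)$ always. The bias therefore converges to

$$-\ln(1-\delta)-(1-\delta)h(1,\dots,1)-K\delta\,h(1,0,\dots,0).$$

Nonnegativity for small $\delta$ forces $h(1,\dots,1)=0$ and $Kh(1,0,\dots,0)\le1$, which gives the asserted bound.

For $c\ge0$, the correction $c\hat J$ has the form in part 2), with

$$h(r)=c\Big[\frac1K\sum_kr_{-k}\ln r_{-k}-\bar r\ln\bar r\Big],$$

where $r_{-k}$ and $\bar r$ are the leave-one-out and full averages. Here $h(1,\dots,1)=0$ and $Kh(1,0,\dots,0)=c/c_K$. This proves attainment in part 2) and necessity in part 1).

For part 3), take $\delta=1/2$ and let $M\to\infty$. Then $I(X;Y)\to\infty$, while the bias of $\hat I_1^{(K)}$ is at most $\ln2$. Both $\hat J$ and $\hat I_\alpha^{(K)}\le\ln(K/(1-\alpha))$ stay bounded, so the bias of the mixture tends to $-\infty$. ∎

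## Appendix II: Proof of Theorem 2

We keep the notation of Appendix I. For $0<q\le1$ and $b>0$, put

$$\ell(x)=\frac{1-e^{-x}}x,\qquad\phi_q(t)=1-q+qe^{-t/q},$$

$$d_k=k\ln\frac{k+b}{k-1+b}-1,\qquad b_k=\frac1{1-e^{-1/k}}-k.$$

Then $d_k\le0$ if and only if $b\ge b_k$. Since $\coth x-1/x$ increases from zero, $b_k$ decreases strictly from $b_1=1/(e-1)$ to $1/2$. Under (2), $b=b_m$ corresponds to $\alpha=\bar\alpha_K$.

The idea is to match $\phi$ at each point with a two-point transform $\phi_q$, and then to bound the integrand for $-F$ by a total derivative along the resulting curve.

### Lemma 2

For each $s>0$, there is a unique $q(s)\in[1/\max R,1]$ with $\phi_{q(s)}(s)=\phi(s)$. The function $q(s)$ is smooth and nondecreasing, and $\phi(t)\le\phi_{q(s)}(t)$ for $t\ge s$.

*Proof.* The function $1-\phi_q(t)=t\ell(t/q)$ has positive derivative in $q$. Also, $1-\phi(t)=t\,\mathbb E[R\ell(tR)]$ lies between $t\ell(t\max R)$ and $1-e^{-t}$. This gives existence, uniqueness, and smoothness.

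From $-\ell'(x)=x^{-2}\int_0^xve^{-v}dv$ we obtain

$$\frac{x\ell''(x)}{\ell'(x)}=-2+\Big(\int_0^1ue^{x(1-u)}du\Big)^{-1},$$

which decreases in $x$. For $a\ge1$, the ratio $\ell'(ax)/\ell'(x)$ is therefore nonincreasing, so $\ell(ax)$ is a convex function of $\ell(x)$. Apply Jensen's inequality with $a=t/s$, under the law of $R$ reweighted by $R$. It gives $\mathbb E[R\ell(tR)]\ge\ell(t/q(s))$, that is, $\phi(t)\le\phi_{q(s)}(t)$. This in turn implies $q(t)\ge q(s)$. ∎

### Lemma 3

Let $0.525\le b\le b_1$, and suppose that

$$P_m(\rho):=\sum_{k=1}^m\binom mkd_k\rho^k\le0.48\quad\text{for all }\rho\ge0.\tag{11}$$

Then $F\ge0$ for every $R$. Moreover, (11) also holds for $m+1$, with the same $b$.

*Proof. Step 1: reduction to two parameters.* Define

$$f(s,q)=e^{-s/q}\phi_q(s/b)^m,\qquad U(s,q)=\int_0^s[f(\sigma,q)-f(\sigma,1)]\frac{d\sigma}\sigma.$$

Write $x=s/q$, $\eta=1-e^{-x/b}$, and

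$$W=\phi_q(s/b)^m=(1-q\eta)^m,\qquad V=W(\ell(x)-e^{-x})/q\ge0.$$

By (7), with $s=bt$,

$$-F=\int_0^\infty\big[-\phi'(s)\phi(s/b)^m-f(s,1)\big]\frac{ds}s.\tag{12}$$

Along the curve $q=q(s)$, differentiating $\phi(s)=\phi_{q(s)}(s)$ gives

$$-\phi'(s)=e^{-x}+x(\ell(x)-e^{-x})q'(s).$$

Since $b\le1$, Lemma 2 gives $\phi(s/b)^m\le W$. The integrand of (12), including the factor $1/s$, is thus at most $\partial_sU+Vq'(s)$.

It suffices to prove

$$\partial_qU\ge V\qquad(s>0,\ 0<q\le1).\tag{13}$$

Indeed, since $q'\ge0$, the integrand is then at most $\frac d{ds}U(s,q(s))$. Inequality (13) also gives $U(s,q)\le U(s,1)=0$. Finally, $U(s,q(s))\to0$ as $s\to0$, because $q(s)$ is bounded away from zero. Integration yields $-F\le0$.

*Step 2: the derivative.* With $u=1-e^{-\sigma/(bq)}$, we have $f(\sigma,q)=(1-u)^b(1-qu)^m$, and so

$$q\,\partial_qf=-\sigma\,\partial_\sigma f-mqu(1-u)^b(1-qu)^{m-1}.$$

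Define $\nu$ by

$$1+\nu(u)=\frac{u(1-u)^{b-1}}{-\ln(1-u)}=\int_{b-1}^b(1-u)^rdr.$$

Integrating against $d\sigma/\sigma=du/(-(1-u)\ln(1-u))$ gives

$$q\,\partial_qU=1-e^{-x}W-\int_0^\eta(1+\nu(u))\,mq(1-qu)^{m-1}du.$$

Consequently,

$$q(\partial_qU-V)=W(1-\ell(x))-\int_0^\eta\nu(u)\,mq(1-qu)^{m-1}du.\tag{14}$$

*Step 3: rescaling.* Expand $\nu(u)=\sum_{j\ge1}\nu_ju^j$, and put $\epsilon=b-1/2\in(0,1/12)$. Then $\nu_1=-\epsilon<0$. For $j\ge2$,

$$j!\,\nu_j=\int_{b-1}^br(r-1)\prod_{i=2}^{j-1}(i-r)\,dr\ge(j-1)!\int_{b-1}^br(r-1)\,dr.$$

The inequality holds because the product is nonincreasing in $r$, while $r(r-1)$ changes from positive to negative at zero. The last integral equals $1/12-\epsilon+\epsilon^2>0$. These signs imply $\nu(\eta u)\le\eta^2\nu(u)$ for $0\le u<1$.

Note also that $\int_0^1\nu(u)k(1-u)^{k-1}du=d_k$. Put $a=q\eta$, rescale the integral in (14) to $[0,1]$, and expand the power of $1-au=(1-a)+a(1-u)$. That integral is then at most

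$$\eta^2\int_0^1\nu(u)\,ma(1-au)^{m-1}du=\eta^2W\,P_m\Big(\frac a{1-a}\Big)\le0.48\,\eta^2W.$$

*Step 4: a scalar inequality.* Since $b\ge0.525$, (13) now follows from

$$0.48(1-e^{-v})^2\le1-\ell(0.525v),\qquad v\ge0.\tag{15}$$

The function $(1-e^{-v})^2$ is convex on $[0,\ln2]$ and concave afterward. Its tangents at $e^{-v}=0.3$ and $e^{-v}=1/6$ show, for $v\ge\ln2$, that

$$(1-e^{-v})^2\le\min\{0.42v,\ 0.2+0.28v,\ 1\}.$$

Convexity extends this to $[0,\ln2]$. The minimum has corners $(10/7,0.6)$ and $(20/7,1)$. The right side of (15) is concave, increasing, and zero at zero. It therefore suffices to check the corners, where $1-\ell(0.75)>0.296>0.288$ and $1-\ell(1.5)>0.482>0.48$. This proves $F\ge0$.

*Step 5: increasing $m$.* Condition (11) forces $d_m\le0$, and hence $d_{m+1}\le0$. The last assertion follows from the identity

$$P_{m+1}(\rho)=d_{m+1}\rho^{m+1}+\int_0^1(m+1)v^mP_m(\rho/v)\,dv.\qquad∎$$

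### Proof of Theorem 2

*Safe values.* For $b=b_1$ we have $P_1=0$. By Lemmas 1 and 3, every $b\in[b_1,1]$ is safe for every $m$. If $\alpha\le1-2/e$, then $b\ge(1-\alpha)/(1+\alpha)\ge b_1$, so $\alpha$ is safe for every $K$.

We verify (11) in four further cases. Each row below lists upper bounds on the coefficients of $\rho,\rho^2,\dots$ in $P_m$. All omitted coefficients are negative, so the listed ones define a polynomial $Q\ge P_m$ on $[0,\infty)$.

| $m$ | $b$ | Coefficients of $Q$ | $\rho_0$ | $Q(\rho_0)$ | $\rho_0Q'(\rho_0)$ |
|---|---|---|---|---|---|
| 2 | 0.55 | 0.0722, −0.0043 | 9 | 0.3015 | −0.0468 |
| 3 | 0.54 | 0.144, 0.0023, −0.0041 | 3.7 | 0.3566 | −0.0273 |
| 5 | 0.532 | 0.289, 0.049, −0.014, −0.014, −0.003 | 1.7 | 0.4046 | −0.1125 |
| 12 | 0.525 | 0.797, 0.561, 0.203, −0.52, −1.32, −1.71, −1.48 | 0.54 | 0.4589 | −0.0196 |

The last two columns are rounded to four decimals. Let $j$ be the first degree with a negative coefficient. Every term of $Q$ is concave as a function of $\rho^j$. Since $Q'(\rho_0)<0$, the tangent in that variable gives

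$$Q(\rho)\le Q(\rho_0)-\rho_0Q'(\rho_0)/j<0.47\qquad(\rho\ge0).$$

By Lemma 3, each listed $b$ is safe for the listed $m$ and all larger ones.

Now $b_2>0.541$, $b_4>0.520$, $b_{11}>0.507$, and $b_m>1/2$ always. Thus every $m$ has a safe $b\le b_m+1/40$. Since $|d\alpha/db|=m(m+1)/(m+b)^2\le1$ for $b\ge1/2$, the lower bound in part 2) follows. The last row gives the lower bound in part 3).

*Unsafe values.* Let $X$ be uniform modulo $M$, and let $Y=X+Z$, where $Z$ is independent and uniform on $qM$ residues. For every $y$, $R$ equals $1/q$ with probability $q$ and zero otherwise. Hence

$$F=\Gamma(q):=\mathbb E\ln(b+N)-\ln((m+b)q),\qquad N\sim\mathrm{Bin}(m,q).$$

We have $\Gamma(1)=0$ and $\Gamma'(1)=d_m$. If $0<b<b_m$, then $\Gamma(q)<0$ for rational $q$ just below one. Thus $\alpha_K^*\le\bar\alpha_K<1-b_m<1/2$. Since $\bar\alpha_2=1-2/e$, parts 1) and 2) are complete.

Finally, take $q=5/m$ and $b=0.509$. By Poisson convergence and uniform integrability, $\Gamma(q)\to\mathbb E\ln(b+N)-\ln5$, with $N$ Poisson of mean five. Summing the series gives

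$$\mathbb E\ln(N+\tfrac12)<1.60733,\qquad\mathbb E(N+\tfrac12)^{-1}<0.2315.$$

By concavity, $\mathbb E\ln(N+0.509)<1.60942<\ln5$. So $b=0.509$ is unsafe for all large $m$, which completes part 3). ∎

## Appendix III: Proof of Theorem 3

Fix $y$, and write $P=p(\cdot|y)$, $Q=p_X$, and $g=g(\cdot,y)$. Let $X_0\sim P$ and $X_1,\dots,X_m\sim Q$ be independent, and put $Z=\sum_{j=1}^mg(X_j)/g(X_0)$. For sufficiency, it is enough to show

$$\mathbb E\ln\frac{m+b}{Z+b}\le\mathbb D(P\|Q),\tag{16}$$

and then average over $y$.

### Lemma 4

Let $\xi_1,\dots,\xi_m$ be i.i.d. and independent of the $X_j$. Suppose their distribution function $\Phi$ is continuous, with $\Phi(0)=0$ and $\Phi>0$ on $(0,\infty)$. Put $T=\min_{j\ge1}\xi_j/g(X_j)$. Then

$$\mathcal H(m)+\mathbb E\ln\Phi(g(X_0)T)\le\mathbb D(P\|Q).$$

*Proof.* Let $v(t)=\mathbb E_Q\Phi(gt)$. Jensen's inequality gives the Donsker–Varadhan bound $\mathbb E_P\ln\Phi(gt)-\ln v(t)\le\mathbb D(P\|Q)$ for every $t>0$. Since $v$ is the continuous distribution function of $\xi_j/g(X_j)$, the variable $v(T)$ is the minimum of $m$ independent uniforms. Hence $\mathbb E\ln v(T)=-\mathcal H(m)$. Averaging over $t=T$ proves the claim. ∎

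Take $\Phi(t)=1-e^{-t}$. Given $X_0,\dots,X_m$, the variable $g(X_0)T$ is exponential with rate $Z$. Expanding $\ln(1-e^{-t})=-\sum_ie^{-it}/i$ yields

$$\mathcal H(m)-\mathbb E\mathcal H(Z)\le\mathbb D(P\|Q).\tag{17}$$

### Proof of Theorem 3

*The case $K\ge3$.* Let $1/2<b<1$ and $G(z)=(z+b)\mathcal H'(z)$. We claim that (16) holds whenever

$$G(m)\ln(1+m/b)\le\mathcal H(m).\tag{18}$$

With $\kappa(t)=t/(e^t-1)$, we have $\mathcal H'(z)=\int_0^\infty e^{-zt}\kappa(t)\,dt$. Integration by parts gives

$$G(z)=1+\int_0^\infty e^{-zt}(\kappa'(t)+b\kappa(t))\,dt.$$

The ratio $\kappa'/\kappa$ decreases from $-1/2$ to $-1$. Thus $\kappa'+b\kappa$ changes sign once, from positive to negative, at some $t_0$. Differentiating under the integral then shows that $e^{zt_0}G'(z)$ is strictly decreasing.

Put $\Delta(z)=\ln(z+b)-\mathcal H(z)/G(m)$. Its derivative has the sign of $G(m)-G(z)$, and (18) says that $\Delta(0)\ge\Delta(m)$. If $G'(m)\ge0$, then $\Delta$ would increase strictly on $[0,m]$, a contradiction. Hence $G$ decreases on $[m,\infty)$ to its limit one. It follows that $G(m)>1$ and that $\Delta$ increases on $[m,\infty)$.

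On $[0,m]$, the derivative $\Delta'$ changes sign at most once, from positive to negative, so the minimum there is at an endpoint. Therefore $\Delta\ge\Delta(m)$ everywhere, that is,

$$\ln\frac{m+b}{z+b}\le\frac{\mathcal H(m)-\mathcal H(z)}{G(m)}.$$

Together with (17), this proves the claim.

The standard bounds $\mathcal H'(m)\le1/(m+\frac12)$ and $\mathcal H(m)\ge\gamma+\ln(m+\frac12)$ show that (18) follows from

$$\frac{b-1/2}{m+1/2}\big(1+\ln(1+m/b)\big)\le\gamma+\ln b.$$

The left side decreases to zero in $m$. Any fixed $b\in(e^{-\gamma},1)$ therefore works for large $m$, which with Lemma 1 gives case 2).

For $b=5/8$ and $m=3$, the left side is below $0.099$ and the right side is above $0.107$. For $b=5/8$ and $m=2$, (18) holds directly, since $\frac{21}8(\frac{\pi^2}6-\frac54)\ln4.2<1.49<\frac32$. Lemma 1 now gives case 1). This case includes all $\alpha\le1-2/e$, for which $b>0.649$ when $m\ge2$.

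*The case $K=2$.* By Lemma 1, we may take $b=1/a$ with $a=e-1$. By continuity, we may assume $P>0$. Let $X,X'$ be i.i.d. from $Q$, let $L,L'$ be the values of $P/Q$ at these points, and put $z=g(X')/g(X)$. The left side of (16) is

$$1-\tfrac12\mathbb E\big[L\ln(1+az)+L'\ln(1+a/z)\big].\tag{19}$$

The function $\ln(1+az)-ez/(z+a)$ vanishes at $0$ and $1$. Its derivative has the sign of $(z-1)(z-(a^2-e))$, and $0<a^2-e<1$. It is therefore nonnegative on $[0,\infty)$. Consequently,

$$\ln(1+az)\ge\frac{ez}{z+a}=\max_{u>0}u\big(2-\ln u-\ln(1+a/z)\big).$$

Let $L_-\le L_+$ be the ordered pair $L,L'$. Take $u=L_-/L_+$, replacing $z$ by $1/z$ if $L<L'$. Then (19) is at most

$$1-\tfrac12\mathbb E\big[L_-(2+\ln(L_+/L_-))\big].\tag{20}$$

Now apply Lemma 4 with $m=1$, the score $P/Q$, and $\Phi(t)=\min(t,1)$. It gives $1-\mathbb E[L\,\omega(L'/L)]\le\mathbb D(P\|Q)$, where $\omega(u)=u$ for $u\le1$ and $\omega(u)=1+\ln u$ for $u>1$. After symmetrization in $X,X'$, the left side equals (20). This proves (16).

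*Necessity.* For $1-2/e<\alpha<1$, take the counterexample for $K=2$ from Appendix II, with $g(x,y)=p(y|x)+\epsilon$ and $\epsilon$ small. The bound fails by continuity. By Lemma 1, it then fails at $\alpha=1$ as well. ∎

## Appendix IV: Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, apply (17) with $g=p(y|x)+\epsilon$, average over $y$, and let $\epsilon\to0$.

Now let the channel be positive, so that $R$ is bounded above and away from zero. Write $v=v_y$ and $D=(bR+S_m)/(m+b)-1$. Uniformly in $b\in[0,1]$,

$$\mathbb E[RD]=\frac{bv}{m+b},\qquad\mathbb E[RD^2]=\frac vm+O(m^{-2}),$$

while $\mathbb E[RD^3]$ and $\mathbb E[RD^4]$ are $O(m^{-2})$. Taylor's theorem gives $F=(b-\frac12)v/m+O(m^{-2})$. Since $b=1-\alpha+O(1/m)$, (4) follows from (6).

Next, $\mathcal H(z)=\gamma+\ln(z+\frac12)+O(z^{-2})$, and $z_k(y)$ is at least a constant times $m$. Hence $\hat I_{\mathcal H}^{(K)}$ differs by $O(K^{-2})$ from (2) at $b=1/2$, whose bias is $O(K^{-2})$.

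Finally, $\Lambda(t)=t-vt^2/2+O(t^3)$. The bounded function $w$ is analytic near zero, so on all of $[0,\infty)$,

$$w(\lambda)=w_1\lambda+w_2\lambda^2+O(\lambda^3),\qquad w_1=v/2.$$

By (9), $A=w_1/m+2w_2/m^2+O(m^{-3})$. The expectation in (10) equals $w_1/k+(2w_2-w_1^2)/k^2+O(k^{-3})$. Under the probability measure $c_K\,dk/k$ on $[m,m+1]$, the mean of $1/k$ is $1/m-1/(2m^2)+O(m^{-3})$. Therefore

$$A-c_K(B_m-B_{m+1})=\frac{w_1/2+w_1^2}{m^2}+O(m^{-3})=\frac{v(1+v)}{4K^2}+O(K^{-3}).$$

Averaging over $y$ gives (5). ∎

## References

1. Gastpar MC, Gill PR, Huth AG, Theunissen FE. Anthropic correction of information estimates and its application to neural coding. IEEE Trans. Inf. Theory. 2010; 56(2):890–900.
2. van den Oord A, Li Y, Vinyals O. Representation learning with contrastive predictive coding. 2018. arXiv:1807.03748.
3. Poole B, Ozair S, van den Oord A, Alemi AA, Tucker G. On variational bounds of mutual information. Proc. ICML. 2019. arXiv:1905.06922.
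4. Cheng P, Hao W, Dai S, Liu J, Gan Z, Carin L. CLUB: A contrastive log-ratio upper bound of mutual information. Proc. ICML. 2020. arXiv:2006.12013.
5. Brekelmans R, Huang S, Ghassemi M, Ver Steeg G, Grosse R, Makhzani A. Improving mutual information estimation with annealed and energy-based bounds. Proc. ICLR. 2022. arXiv:2303.06992.
6. Nowozin S. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. Proc. ICLR. 2018.
7. Sobolev A, Vetrov D. Importance weighted hierarchical variational inference. Proc. NeurIPS. 2019. arXiv:1905.03290.
8. Song J, Ermon S. Multi-label contrastive predictive coding. Proc. NeurIPS. 2020. arXiv:2007.09852.
9. Lee K, Shin J. RényiCL: Contrastive representation learning with skew Rényi divergence. Proc. NeurIPS. 2022. arXiv:2208.06270.
10. Ryu JJ, Yeddanapudi P, Xu X, Wornell GW. Contrastive predictive coding done right for mutual information estimation. 2025. arXiv:2510.25983.
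11. Merhav N, Sason I. An integral representation of the logarithmic function with applications in information theory. Entropy. 2020; 22(1):51.
12. Eckberg AE. Sharp bounds on Laplace–Stieltjes transforms, with applications to various queueing problems. Math. Oper. Res. 1977; 2(2):135–142.
13. Grassberger P. Finite sample corrections to entropy and dimension estimates. Phys. Lett. A. 1988; 128:369–373.
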